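# Branch-and-cut with all intersection cuts needs $2^{\Omega(n)}$ steps on some sparse 0/1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intersection cuts yield all nontrivial facets of Gomory's corner polyhedron. We ask how many of them it takes to solve an integer program. A random construction gives 0/1 programs with $n$ variables and $O(n)$ nonzero coefficients on which branch-and-cut in the original variables needs $2^{\Omega(n)}$ steps. This holds even if one may add any valid inequality for the corner polyhedron of any basis of the current formulation, and branch on any split disjunction. The exponent is best possible up to a constant factor.

**Keywords:** integer programming, corner polyhedron, intersection cut, branch-and-cut, lower bound

Let a pure 0/1 set be given by

$$a^iw\ge a^i_0\quad\text{for } i\in I,\qquad w\in\mathbb Z^n, \tag{1}$$

where the inequalities include the bounds $0\le w_j\le 1$. Once slack variables are added, a basis, feasible or not, amounts to a choice of $n$ linearly independent inequalities in (1), those whose slacks are nonbasic. In the space of $w$, the corner polyhedron of Gomory [13] is the convex hull of the integer points satisfying these $n$ inequalities. We call any inequality valid for it a *corner cut*.

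The intersection cuts of Balas [1] are corner cuts, and so are the group cuts from any number of tableau rows. Conforti, Cornuéjols and Zambelli [3] proved that, for rational data, every nontrivial facet of a nonempty corner polyhedron comes from an intersection cut. It is natural to ask whether these cuts, if they could all be generated at no cost, would solve integer programs in few steps.

An inequality is a *$k$-local cut* for a system if it holds at every 0/1 point satisfying some fixed $k$ or fewer inequalities of the system. Corner cuts are $n$-local. A *branch-and-cut proof with $k$-local cuts* that (1) is empty is a rooted tree whose nodes carry systems of inequalities, as follows.

- The root carries the inequalities of (1).
- A node with one child passes on its system together with one $k$-local cut for that system.
- A node with two children passes on its system together with $\pi w\le\pi_0$ to one child and $\pi w\ge\pi_0+1$ to the other, where $(\pi,\pi_0)\in\mathbb Z^{n+1}$.
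- The system at each leaf has no real solution.

The *size* of the proof is its number of nodes. Cuts may be derived from earlier cuts and from branching constraints, and coefficients are unrestricted.

Branching on variables always gives a proof of size less than $2^{n+1}$. We show in Theorem 10 that, for every constant $C$, size $2^{\Omega(n)}$ is necessary with $Cn$-local cuts on some systems with $O(n)$ inequalities of bounded support. The constants depend on $C$, and the systems are not explicit.

Exponential lower bounds on systems with exponentially many inequalities go back to Chvátal, Cook and Hartmann [2]. For systems of polynomial size, bounds of the form $2^{n^{\Omega(1)}}$ are due to Pudlák [19] for Chvátal cuts, to Dash [4, 5] for lift-and-project and split cuts, and to Filmus, Hrubeš and Lauria [7] for 2-local cuts. Gläser and Pfetsch [12] obtained such a bound for branching on split disjunctions, after Fleming et al. [8] had treated small coefficients. Sheshadri [21] obtained one for the semidefinite Lovász–Schrijver system. Larger exponents are known for cutting planes on random formulas with long clauses [6, 9]; see also [15]. Jukna [16] studied monotone circuits with gates of growing fan-in. We know of no earlier superpolynomial bound for corner cuts on systems of polynomial size.

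The difficulty is that one corner cut combines as many inequalities as there are variables. The next remark shows how strong this is, and why we must keep the variables fixed.

**Remark 1.** *Let $z^*$ be the optimal value of a feasible set covering problem $\min\{\mathbf 1w: Aw\ge\mathbf 1,\ w\in\{0,1\}^n\}$ with $m$ constraints. Add $m$ binary variables $s_i$ of cost $n$ and replace the constraints by $Aw+2nms\ge \mathbf 1$. Then a single corner cut solves the problem.*

*Proof.* The optimal value is unchanged. Take the basis given by $w\ge0$ and the $m$ new constraints. On its cone the objective is at least $\mathbf 1w/2$. An integer point of the cone of value less than $z^*\le n$ therefore has $\mathbf 1w<2n$. This forces $s\ge0$, and then $s=0$, so $w$ is a cover of size less than $z^*$, which is impossible. Hence $\mathbf 1w+n\mathbf 1s\ge z^*$ is a corner cut. □

Our plan is to split the variables into two halves $x$ and $y$, and to construct a signed measure $W$ of total mass one on the pairs $(x,y)$. It is almost nonnegative on product sets, and it almost vanishes on the points violating any given input inequality. We show that each new cut acquires the last property after an exponentially small fraction of the $x$'s and $y$'s is discarded.

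Discarding a few points at each step is the method of Haken and Cook [14]. The idea that a truncated kernel, evaluated on strings with bounded independence, is almost nonnegative is taken from the work of Pelleriti and Pokutta [18] on extended formulations, which builds on work of Kothari and Lin. Signed weights are also used in [21].

We now fix the constants. Given $C\ge1$, choose $\eta\in(0,\frac1{10}]$ so that $H=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$ satisfies $21CH\le10^{-10}$. Next choose $\kappa\in(0,\frac12]$ so that

$$\big(\eta^{1-\kappa}+(1-\eta)^{1-\kappa}\big)^2-1<3\kappa H<\eta^2/2. \tag{2}$$

This is possible because the left-hand side is $2\kappa H+o(\kappa)$ as $\kappa\to0$. Let $b$ be an integer that is large in terms of $\kappa$, and let $N$ be large in terms of all these constants. Put $n=2N$ and

$$p_0=2^{-b},\quad p_1=p_0^{1/30},\quad p_2=p_1^{1/30},\quad m=2\cdot4^bN,\quad d=\lfloor N/(160b)\rfloor,$$

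$$\theta=2^{-N/10^8},\qquad \omega=\theta^{10},\qquad \varepsilon=\theta^{\kappa/16}.$$

It matters that $\theta$ does not depend on $C$ or $b$. Let $X=Y=\{0,1\}^N$, each with the uniform probability measure $\mu$.

**Lemma 2.** *There exist maps $U:X\to\{0,1\}^m$ and $V:Y\to\{0,1\}^m$ with the following properties.*

*(a) Each $U_i$ and each $V_i$ depends on at most $10b^2$ variables.*

*(b) For uniformly random $x$, any $8d$ coordinates of $U(x)$ are independent with mean $p_0$. The same holds for $V$.*

*(c) For all $x,y$ there is an $i$ with $U_i(x)=V_i(y)=1$.*

*Proof.* Choose $b\times N$ matrices $M_1,\dots,M_m$ over $\mathbb F_2$ by taking each row to be the sum of $10b$ independent random unit vectors. Choose $\alpha_i,\beta_i\in\mathbb F_2^b$ independently and uniformly. Let $U_i(x)=1$ when $M_ix=\alpha_i$, and $V_i(y)=1$ when $M_iy=\beta_i$. Then (a) holds, and (c) fails with probability at most $4^N(1-4^{-b})^m\le4^Ne^{-2N}$.

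For (b) it suffices that no nonempty set of rows, taken from at most $D=N/(20b)$ of the matrices, sums to zero. A sum of $t'$ random unit vectors vanishes with probability $\mathbb E(1-2J/N)^{t'}$, where $J$ is binomial with parameters $N$ and $\frac12$. For even $t\le t'$, this is at most the corresponding probability for $t$ vectors. Counting pairings bounds the latter by $(t/N)^{t/2}$.

Consider the sets of rows meeting exactly $s$ matrices. There are at most $(em2^b/s)^s$ of them, and each involves at least $10bs$ unit vectors. If $10bs\le N/2$, the probability that one of them sums to zero is at most

$$\big(20eb\,8^b\,(10bs/N)^{5b-1}\big)^s\le(10bs/N)^s.$$

These terms add up to at most $40b/N$. The sets with $10bs>N/2$ and $s\le D$ number at most $(em2^b/D)^D\le2^{N/5}$, and each sums to zero with probability at most $2^{1-N/4}$. So (b) and (c) hold with probability tending to one. □

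Write $w=(x,y)$. For each $i$, consider the assignments to the variables on which $U_i(x)$ and $V_i(y)$ depend that give $U_i(x)=V_i(y)=1$. For each such assignment, with zeros on $J_0$ and ones on $J_1$, impose

$$\sum_{j\in J_0}w_j+\sum_{j\in J_1}(1-w_j)\ge1. \tag{3}$$

There are $m'\le2^{20b^2}m$ inequalities (3), each with between $2$ and $20b^2$ variables. By Lemma 2(c) they have no common 0/1 solution.

We refer to the elements of $X$ as *rows*, to those of $Y$ as *columns*, and to the sets $A\times B\subseteq X\times Y$ as *rectangles*. A set $T\subseteq X\times Y$ is a *staircase* if its sections $T_x=\{y:(x,y)\in T\}$ are totally ordered by inclusion. The same is then true of its column sections. The 0/1 points satisfying a linear inequality, strict or not, form a staircase. So does the intersection of a staircase with a rectangle.

A set is *initial* if it is empty or is the set of 0/1 points violating one inequality (3). A *derivation* is a sequence of staircases, each contained in the union of at most $3CN$ sets that are initial or appear earlier in the sequence. These are the triangle-dags of [11], with large fan-in.

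The next lemma removes branching. Binary search in the smaller subtree was used for this purpose in [12]. Here nested searches share a total of $N$ halvings, which is what preserves a linear exponent.

**Lemma 3.** *Suppose that (3) has a branch-and-cut proof of size $S$ with $Cn$-local cuts. Then for every $\lambda\in(0,1]$ there is a derivation of $X\times Y$ of length at most $2(m'+S+1)S^{4/\lambda}e^{\lambda N}$.*

*Proof.* Give each node that adds a cut a second child, a leaf, which adds the strict reverse of the cut. We obtain a binary tree with at most $S$ leaves, in which the inequalities added at two siblings define complementary staircases.

Let $\mathcal T_v$ consist of the initial sets and, for each inequality added on the path to the node $v$, the set of points violating it. Then $|\mathcal T_v|\le t:=m'+S+1$. At a leaf $v$, at most $Cn+1\le3CN$ members of $\mathcal T_v$ cover $X\times Y$. For the new leaves this is the definition of a local cut. For the old ones it follows from Helly's theorem.

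A *chain of height $h$* is a sequence of blocks $(A_i,B_i)$ such that the $A_i$ partition $X$, the $B_i$ partition $Y$, and $|A_i|\le2^h$ whenever $B_i\ne\emptyset$. Empty parts are allowed. Put $\Lambda=\bigcup_{i>j}A_i\times B_j$ and $\Delta=\bigcup_iA_i\times B_i$. For every staircase $T$, the set $\Lambda\cup(\Delta\cap T)$ is a staircase. The chain is *ready for $v$* if this set is initial or already derived for each $T\in\mathcal T_v$.

(i) *If a chain of height $h$ is ready for a node $v$ whose subtree has $s$ leaves, then $\Lambda\cup\Delta$ can be derived in at most $c(s,h)=2ts^{4/\lambda}(1+\lambda)^h$ further steps.*

We use induction on $s$. At a leaf one step suffices. Otherwise let the children $v_1,v_2$ have $s_1\le s_2$ leaves, and let $Q$ be the staircase satisfying the inequality added at $v_1$. Once $\Lambda\cup(\Delta\cap Q)$ is derived, the chain is ready for $v_2$, and $c(s_2,h)$ more steps suffice.

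To derive this set, consider each block $(A,B)$ with both parts nonempty. Order $A$ by decreasing section $Q_x$. Let $A^+$ be the first $\lceil|A|/2\rceil$ rows, let $x$ be the last of these, and put $B^+=B\cap Q_x$. Let $A^-=A\setminus A^+$ and $B^-=B\setminus B^+$. Then $A^+\times B^+\subseteq Q$, and $A^-\times B^-$ is disjoint from $Q$.

Replace each such block by $(A^-,\emptyset),(A^+,B^+),(\emptyset,B^-)$. The new chain has height $h$, the same $\Lambda$, and a diagonal part $\Delta'\subseteq\Delta\cap Q$. It can be made ready for $v_1$ in at most $t$ steps. So $\Lambda\cup\Delta'$ can be derived in $t+c(s_1,h)$ steps. If $h=0$, then $\Delta'=\Delta\cap Q$ and we are done.

If $h\ge1$, go back to the original chain and replace each such block by $(A^-,B^+),(A^+,B^-)$. This chain has height $h-1$, and its parts $\Lambda'',\Delta''$ satisfy

$$\Lambda''=\Lambda\cup\Delta',\qquad\Delta''\subseteq\Delta,\qquad\Lambda''\cup(\Delta''\cap Q)=\Lambda\cup(\Delta\cap Q).$$

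It can be made ready for $v$ in at most $t$ steps, each using two earlier sets. We repeat the procedure with this chain.

With $a=4/\lambda$, the total number of steps is at most

$$c(s_2,h)+\sum_{j=0}^h\big(2t+c(s_1,j)\big)\le2t(1+\lambda)^h\,(s_2^a+as_1^a)\le c(s_1+s_2,h).$$

This proves (i). The lemma follows by applying (i) to the root and to the chain of height $N$ with the single block $(X,Y)$. □

We need two facts about pairs of bits in which the first bit is rarely one. Norms of functions are taken with respect to the probability measure at hand.

**Lemma 4.** *Let $1<r\le2$ and $2a^{1-1/r}\le(r-1)\pi$. Let $(u_i,z_i)$, $i=1,\dots,m$, be independent pairs of bits. Assume that each pair is either constant, or has $\Pr[u_i=1]\le a$ and $\Pr[z_i=0],\Pr[z_i=1]\ge\pi$. Then $\mathbb E[f(u)h(z)]\le\|f\|_r\|h\|_r$ for all $f,h$. Hence conditional expectation, in either direction, is a contraction from $L^r$ to $L^{r/(r-1)}$.*

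*Proof.* Consider one nonconstant pair, and put $f_0=f-\mathbb Ef$ and $h_0=h-\mathbb Eh$. We have

$$\|f_0\|_1=2\Pr[u=1]\,|f_0(1)|\le2a^{1-1/r}\|f_0\|_r,\qquad\|h_0\|_\infty\le\|h_0\|_r/\pi.$$

Therefore $\mathbb E[fh]\le|\mathbb Ef||\mathbb Eh|+(r-1)\|f_0\|_r\|h_0\|_r$. For $1<r\le2$, every random variable satisfies $(\mathbb Ef)^2+(r-1)\|f-\mathbb Ef\|_r^2\le\|f\|_r^2$ (see [20]). The claim for one pair now follows from the Cauchy–Schwarz inequality.

For $m$ pairs, apply this to the last pair with the others fixed, and use induction. The final statement follows by duality. □

For a bit $u$ of mean $a$, let $\varphi(u)=(u-a)/\sqrt{a(1-a)}$. For independent such bits, the functions $\varphi_S=\prod_{i\in S}\varphi(u_i)$ form an orthonormal basis. We write $\hat g(S)$ for the coefficients of $g$ in this basis. The *degree* of $g$ is the largest $|S|$ with $\hat g(S)\neq0$. For $a\le\frac12$, the general hypercontractivity theorem [17, Chapter 10] gives

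$$\|g\|_8^2\le\sum_S(7a^{-3/4})^{|S|}\,\hat g(S)^2. \tag{4}$$

The next lemma plays the role of the approximation theorem of [18], for the biased bits that we need.

**Lemma 5.** *Let $(u_i,z_i)$, $i=1,\dots,m$, be independent and identically distributed pairs of bits. Assume that $u_i$ has mean $a\in(0,p_2]$, and that both values of $z_i$ have probability at least $\pi=a^{1/30}$. For every function $h\ge0$ there is a function $P\ge0$ of $u$, of degree at most $2d$, such that*

$$\|\mathbb E[h(z)\mid u]-P\|_s\le\omega\|h\|_s\qquad\text{for } s=2,4.$$

*Proof.* Put $q=1+10^{-6}$ and $R=(q-1)\pi/(16a)$. We begin with one pair $(u,z)$ and two positive semidefinite matrices $D_0,D_1$ of the same order. Let $D=\mathbb ED_z$, and write the symmetric square root of $\mathbb E[D_z\mid u]$ as $Q_u=Q+\varphi(u)Q'$. Define

$$\Theta(D_0,D_1)=JJ^{\top},\qquad\text{where } J=\begin{pmatrix}Q\\ \sqrt R\,Q'\end{pmatrix}.$$

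(i) $\operatorname{tr}\Theta(D_0,D_1)^q\le\mathbb E\operatorname{tr}D_z^q$.

Since $Q^2+Q'^2=D$, we have $J^\top J\preceq D+RQ'^2$. Since $Q'=\sqrt{a(1-a)}\,(Q_1-Q_0)$, every symmetric matrix $Z$ satisfies

$$Q'^2\preceq2a\big((Q_0-Z)^2+(Q_1-Z)^2\big). \tag{5}$$

Taking $Z=0$ and using $Q_u^2\preceq D/\pi$ gives $RQ'^2\preceq D$. The function $Z\mapsto\operatorname{tr}Z^q$ is convex and increasing on positive semidefinite matrices, and $t\mapsto t^{q-1}$ is operator monotone. Hence

$$\operatorname{tr}\Theta^q-\operatorname{tr}D^q\le qR\operatorname{tr}\big((D+RQ'^2)^{q-1}Q'^2\big)\le4R\operatorname{tr}(D^{q-1}Q'^2). \tag{6}$$

Let $\Psi(Z)=\operatorname{tr}Z^q-\operatorname{tr}D^q-q\operatorname{tr}(D^{q-1}(Z-D))$. We claim that, for $Z\succeq0$,

$$\Psi(Z)\ge(q-1)\operatorname{tr}\big(D^{q-1}(Z^{1/2}-D^{1/2})^2\big). \tag{7}$$

Both sides are linear combinations of terms $\operatorname{tr}(f(Z)g(D))$. Each such term is a sum over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. So it suffices to prove (7) for scalars. The case $D=0$ is clear. For $D=1$ and $Z=t^2$ with $t\ge0$, the difference of the two sides is $t\,(t^{2q-1}-1-(2q-1)(t-1))\ge0$. Homogeneity gives (7).

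Put $\delta=\mathbb E\Psi(D_z)=\mathbb E\operatorname{tr}D_z^q-\operatorname{tr}D^q$. As $\Psi$ is convex and nonnegative, $\Psi(Q_u^2)\le\delta/\pi$. By (7) and by (5) with $Z=D^{1/2}$, the right-hand side of (6) is at most $16aR\delta/((q-1)\pi)=\delta$. This proves (i).

(ii) *There are functions $g_l$ with $\mathbb E[h(z)\mid u]=\sum_lg_l(u)^2$ such that, for all $j$,*

$$\sum_l\sum_{|S|=j}\hat g_l(S)^2\le R^{-j}\binom mj^{1-1/q}\|h\|_q.$$

Define matrices $\Gamma_j$, indexed by the subsets of $\{1,\dots,j\}$, by $\Gamma_0=h$ and

$$\Gamma_j(z_{j+1},\dots,z_m)=\Theta\big(\Gamma_{j-1}(0,z_{j+1},\dots,z_m),\,\Gamma_{j-1}(1,z_{j+1},\dots,z_m)\big).$$

By (i), $\operatorname{tr}\Gamma_m^q\le\mathbb Eh^q$. Let $e_j$ be the row vector with entries $R^{-|S|/2}\varphi_S(u)$ for $S\subseteq\{1,\dots,j\}$. Induction on $j$ shows that

$$e_j\Gamma_je_j^\top=\mathbb E[h\mid u_1,\dots,u_j,z_{j+1},\dots,z_m].$$

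Write $\Gamma_m=\sum_l\gamma_l\gamma_l^\top$ and put $g_l=e_m\gamma_l$. The left-hand side in (ii) equals $R^{-j}\sum_{|S|=j}(\Gamma_m)_{SS}$. Hölder's inequality for Schatten norms now gives (ii).

Let $g_l'$ be the part of $g_l$ of degree at most $d$. Put $P=\sum_lg_l'^2$ and $Z=\sum_l(g_l-g_l')^2$. For $j>d$ we have $em/j\le8^b\le a^{-2700}$, so $\binom mj^{1-1/q}\le a^{-j/100}$. Since $b$ is large, $7a^{-3/4}a^{-1/100}/R\le a^{1/5}$. By (4) and (ii),

$$\|Z\|_4\le\sum_l\|g_l-g_l'\|_8^2\le\|h\|_q\sum_{j>d}a^{j/5}\le2\cdot2^{-N/720000}\,\|h\|_q\le(\omega/3)^2\|h\|_q.$$

Finally, $|\mathbb E[h\mid u]-P|\le2(Z\,\mathbb E[h\mid u])^{1/2}+Z$ at every point. The lemma follows from the Cauchy–Schwarz inequality. □

We now construct the signed measure. Let $\xi$ be uniform in $[0,1]^m$. For $j=0,1,2$, define 0/1 vectors by

$$u^j_i=\mathbf 1[\xi_i<p_j],\qquad z_i=\mathbf 1[\xi_i<\tfrac12],\qquad v^j_i=\mathbf 1[\xi_i>1-p_j].$$

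The sequence $u^0,u^1,u^2,z,v^2,v^1,v^0$ is a Markov chain. Indeed, in each coordinate the value of one term determines either all earlier terms or all later terms. Conditional expectation from one of these vectors to another does not increase degree. The map $\xi\mapsto\mathbf 1-\xi$ exchanges the $u$'s with the $v$'s, so each statement about rows has a counterpart for columns.

For $A\subseteq X$, define a function of $u^0$ by

$$f_A=\sum_{|S|\le4d}\mathbb E_x[\mathbf 1_A(x)\varphi_S(U(x))]\;\varphi_S,$$

where $x$ is uniform in $X$. By construction,

$$\mathbb E[f_AP]=\mathbb E_x[\mathbf 1_A(x)P(U(x))]\quad\text{whenever $P(u^0)$ has degree at most $4d$.} \tag{8}$$

In particular $\mathbb Ef_A=\mu(A)$. Lemma 2(b) gives $f_X=1$. Together with (8) for $P=f_A$, it also gives $\|f_A\|_2\le1$.

For $B\subseteq Y$, define $g_B(v^0)$ in the same way from $V$. Put

$$W(A,B)=\mathbb E[f_Ag_B]=\sum_{|S|\le4d}\Big(\frac{-p_0}{1-p_0}\Big)^{|S|}\hat f_A(S)\,\hat g_B(S). \tag{9}$$

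Then $W$ is additive in each argument and $W(X,Y)=1$. The *weight* of a set $T\subseteq X\times Y$ is the largest value of $W(A,B)$ over the rectangles $A\times B\subseteq T$. We call $T$ *thin* if its weight is at most $\theta$.

Let $F_A(u^1)$ and $G_B(v^1)$ be the points of $[0,1]$ nearest to $\mathbb E[f_A\mid u^1]$ and $\mathbb E[g_B\mid v^1]$ respectively. Put $\bar F_A=\mathbb E[F_A\mid z]$ and $\bar G_B=\mathbb E[G_B\mid z]$.

**Lemma 6.** *Initial sets are thin. Moreover, for all $A\subseteq X$ and $B\subseteq Y$:*

*(a) $\|F_A-\mathbb E[f_A\mid u^1]\|_2\le2\omega$, and likewise for $G_B$;*

*(b) $|W(A,B)-\mathbb E[\bar F_A\bar G_B]|\le4\omega$;*

*(c) $-4\omega\le W(A,B)\le(\mu(A)\mu(B))^{1-\kappa/2}+\theta^5$.*

*Proof.* If a nonempty rectangle $A\times B$ lies in an initial set, then for some $i$ we have $U_i=1$ on $A$ and $V_i=1$ on $B$. For $i\notin S$ and $|S|<4d$, the terms of (9) indexed by $S$ and $S\cup\{i\}$ cancel. The remaining terms have $|S|=4d$, and they add up to at most $(2p_0)^{4d}\le\theta$.

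(a) Let $h\ge0$ be the negative part of $\mathbb E[f_A\mid u^1]$. Apply Lemma 5 to the pairs $(u^0_i,u^1_i)$. By (8) we have $\mathbb E[f_AP]\ge0$, so

$$-\|h\|_2^2=\mathbb E\big[f_A\,\mathbb E[h\mid u^0]\big]\ge-\omega\|h\|_2.$$

Thus $\|h\|_2\le\omega$. The same argument for $X\setminus A$ bounds the excess of $\mathbb E[f_A\mid u^1]$ over one.

(b) By the Markov property, $W(A,B)=\mathbb E\big[\mathbb E[f_A\mid u^1]\,\mathbb E[g_B\mid v^1]\big]$ and $\mathbb E[F_AG_B]=\mathbb E[\bar F_A\bar G_B]$. Now use (a).

(c) The lower bound follows from (b). Let $1/r=1-\kappa/2$. Since $b$ is large, Lemma 4 applies to the pairs $(u^1_i,z_i)$ and gives

$$\mathbb E[F_A\bar G_B]\le\|F_A\|_r\|\bar G_B\|_r\le\big((\mu(A)+2\omega)(\mu(B)+2\omega)\big)^{1/r}.$$

The upper bound follows from (b), because $1/r\ge\frac34$. □

The next lemma attaches to each row a nonnegative load, which represents its share of $W(X,B)$. It shows that rows of small load contribute little where $\bar G_B$ is large.

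**Lemma 7.** *For every $B\subseteq Y$ there is a function $\rho_B:X\to\mathbb R_+$ such that, for all $A\subseteq X$:*

*(a) $|\mathbb E_x[\mathbf 1_A\rho_B]-W(A,B)|\le3\omega$;*

*(b) if $\rho_B\le\tau\le1$ on $A$, then $\mathbb E[\bar F_A\bar G_B^{21/10}]\le6\tau^{38/21}\mu(A)+O(\omega)$.*

*The same holds with the roles of rows and columns exchanged.*

*Proof.* Apply Lemma 5 to the pairs $(u^2_i,z_i)$ and the function $\bar G_B$. We get $P(u^2)\ge0$ of degree at most $2d$ with $\|P-\mathbb E[G_B\mid u^2]\|_4\le\omega$. Put

$$\rho_B(x)=\mathbb E[P\mid u^0=U(x)].$$

By (8), $\mathbb E_x[\mathbf 1_A\rho_B]=\mathbb E[f_AP]$. This is within $\omega$ of $\mathbb E[f_AG_B]$, which is within $2\omega$ of $W(A,B)$. This proves (a).

Let $P'=\mathbb E[P\mid u^1]$. Both $P$ and $P'$ have degree at most $2d$ and 4-norm at most 2. By Lemma 6(a), the Markov property and (8),

$$\mathbb E[F_AQ^2]=\mathbb E_x\big[\mathbf 1_A(x)\,\mathbb E[Q^2\mid u^0=U(x)]\big]+O(\omega)\quad\text{for } Q=P,\,P'. \tag{10}$$

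Put $\zeta(x)=\mathbb E[P^2\mid u^0=U(x)]$. Since $P$ is within $\omega$ of a function with values in $[0,1]$, (10) yields

$$\mathbb E_x[\mathbf 1_A\zeta]\le2\mu(A)+O(\omega). \tag{11}$$

Let $r=21/20$. Given $u^1$, the pairs $(v^1_i,z_i)$ satisfy the hypothesis of Lemma 4 with $a=2p_1$ and $\pi=\frac13$. Hence

$$\mathbb E[\bar G_B^{2r}\mid u^1]\le\mathbb E[G_B^r\mid u^1]^2\le\mathbb E[G_B\mid u^1]^2.$$

As $\|P'-\mathbb E[G_B\mid u^1]\|_2\le\omega$, we get

$$\mathbb E[\bar F_A\bar G_B^{2r}]=\mathbb E[F_A\bar G_B^{2r}]\le2\,\mathbb E[F_AP'^2]+2\omega^2. \tag{12}$$

Given any value of $u^0$, the pairs $(u^1_i,u^2_i)$ satisfy the hypothesis of Lemma 4 with $a=p_1$ and $\pi=p_2/2$. This holds because $p_1^{1/21}/p_2\to0$ as $b\to\infty$. Since $P\ge0$, Lemma 4 and Hölder's inequality give, for every $x\in A$,

$$\mathbb E[P'^2\mid u^0=U(x)]\le\mathbb E[P^r\mid u^0=U(x)]^{2/r}\le\rho_B(x)^{38/21}\zeta(x)^{2/21}\le\tau^{38/21}(1+\zeta(x)).$$

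Combining this with (10), (11) and (12) proves (b). □

We can now show that a staircase of small weight can be made thin. This is a removal lemma, in the spirit of the one proved by Friedgut and Regev [10] for product graphs. We need it for the signed measure $W$, and with polynomial bounds.

**Lemma 8.** *Let $T$ be a staircase of weight at most $\varepsilon$. There are $X'\subseteq X$ and $Y'\subseteq Y$, each of measure at least $1-\varepsilon^{1/60}$, such that $T\cap(X'\times Y')$ is thin.*

*Proof.* Let $L$ be the power of two in $[\theta^{-2},2\theta^{-2})$. Order the rows by decreasing section and cut them into consecutive groups $A_1,\dots,A_L$ of measure $1/L$. Let $B_j$ be the section of the last row of $A_j$, and put $B_0=Y$. Define

$$M(X',Y')=\sum_{j=1}^LW(A_j\cap X',B_j\cap Y').$$

(i) $M(X,Y)\le\varepsilon^{1/4}$.

Let $L'$ be the power of two in $[\varepsilon^{-2/3},2\varepsilon^{-2/3})$. Merge the groups into $L'$ consecutive sets $A^*_i$ of measure $1/L'$. Let $B^*_i$ be the section of the last row of $A_i^*$, and put $B_0^*=Y$. If $A_j\subseteq A^*_i$, then $B_j\subseteq B^*_{i-1}$. By Lemma 6(c),

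$$M(X,Y)\le\sum_iW(A^*_i,B^*_i)+\sum_iW(A^*_i,B^*_{i-1}\setminus B^*_i)+4L\omega.$$

The first sum is at most $L'\varepsilon$. The sets $B^*_{i-1}\setminus B^*_i$ are disjoint, so by Lemma 6(c) and concavity the second sum is at most $L'^{-1/2}+L'\theta^5$. The total is at most $4\varepsilon^{1/3}$, which proves (i).

(ii) *Suppose that $M(X',Y')\le\sigma$, where $\theta/2\le\sigma\le\varepsilon^{1/4}$. Then one can remove from each of $X'$ and $Y'$ a set of measure at most $2\sigma^{1/14}$ so that $M$ becomes at most $\sigma^{14/13}$.*

For this claim, replace $A_j$ and $B_j$ by their intersections with $X'$ and $Y'$. Put $C_l=B_l\setminus B_{l+1}$, where $B_{L+1}=\emptyset$, and $A^l=A_1\cup\dots\cup A_l$. Then

$$M(X',Y')=\sum_{j\le l}W(A_j,C_l)=\sum_jW(A_j,B_j)=\sum_lW(A^l,C_l).$$

Let $\tau=\sigma^{13/14}$. Remove the rows $x\in A_j$ with $\rho_{B_j}(x)>\tau$ and the columns $y\in C_l$ with $\rho_{A^l}(y)>\tau$. By Lemma 7(a) and Markov's inequality, each removed set has measure at most $(\sigma+3L\omega)/\tau\le2\sigma^{1/14}$.

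Let $A_j'$ and $C_l'$ be what remains of $A_j$ and $C_l$. Consider the functions of $z$

$$\alpha_j=\bar F_{A'_j},\qquad\gamma_l=\bar G_{C'_l},\qquad a_l=\bar F_{A^l},\qquad c_j=\bar G_{B_j}.$$

The maps $A\mapsto f_A$ and $B\mapsto g_B$ are additive. So by Lemma 6(a) there is a function $e\ge0$ with $\|e\|_2=O(L\omega)$ such that, for all $j$ and $l$,

$$\sum_{i\le l}\alpha_i\le a_l+e,\qquad\sum_{i\ge j}\gamma_i\le c_j+e.$$

Indeed, take for $e$ the sum of the errors $|\bar F_A-\mathbb E[f_A\mid z]|$ over the sets $A'_l$, $A^l$ and $A^l\setminus\bigcup_iA_i'$, for all $l$, plus the corresponding errors for columns.

Let $t=\tau^{7/12}$ and fix $z$. Divide the pairs $j\le l$ into those with $c_j>t$, those with $a_l>t$, and the rest. If the rest is nonempty, let $j_0$ be its smallest $j$ and $l_0$ its largest $l$. Its contribution to $\sum_{j\le l}\alpha_j\gamma_l$ is at most $\big(\sum_{j\le l_0}\alpha_j\big)\big(\sum_{l\ge j_0}\gamma_l\big)\le(t+e)^2$. Therefore

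$$\sum_{j\le l}\alpha_j\gamma_l\le t^{-11/10}\Big(\sum_j\alpha_jc_j^{21/10}+\sum_l\gamma_la_l^{21/10}\Big)+2Le+2t^2+2e^2.$$

Take expectations and apply Lemmas 6(b) and 7(b). Since $\frac{38}{21}-\frac{77}{120}>\frac76$, the new value of $M$ is at most

$$14\tau^{7/6}+O(\theta^6)\le15\sigma^{13/12}\le\sigma^{14/13}.$$

This proves (ii).

Apply (ii) repeatedly, starting from $\sigma=\varepsilon^{1/4}$, until $M(X',Y')\le\theta/2$. The measure removed from each side is at most $4\varepsilon^{1/56}\le\varepsilon^{1/60}$.

Let $A\times B$ be a nonempty rectangle in $T\cap(X'\times Y')$, and let $j$ be the largest index such that $A$ meets $A_j$. Then $B\subseteq B_{j-1}$. By additivity and Lemma 6(c),

$$W(A\setminus A_j,B)\le M(X',Y')+8L\omega,\qquad W(A\cap A_j,B)\le L^{-3/4}+\theta^5.$$

Hence $W(A,B)\le\theta$. □

It remains to bound the weight of a union of thin staircases. The union of the initial sets is $X\times Y$, so weight is very far from subadditive. The next lemma is where we use that a cut combines only a small fraction of the inequalities.

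**Lemma 9.** *A union of at most $3CN$ thin staircases has weight at most $\varepsilon$.*

*Proof.* For a nonempty rectangle $R=A\times B$, write $\mu(R)=\mu(A)\mu(B)$ and

$$\Phi(R)=W(R)/\mu(R)^{1-\kappa}.$$

Call $R$ *large* if $\mu(R)\ge\theta^4$. By Lemma 6(c), a large rectangle has $\Phi(R)\le2\mu(R)^{\kappa/2}$.

(i) *Let $R$ be large with $\Phi(R)\ge2\theta^{\kappa/8}$, and let $T$ be a thin staircase. Then $R\setminus T$ contains a large rectangle $R'$ with $\Phi(R')\ge e^{-7\kappa H}\Phi(R)$.*

Passing to a subrectangle, we may assume that $R=A\times B$ maximizes $\Phi$ among its large subrectangles. The upper bound on $\Phi$ gives $\mu(R)\ge\theta^{1/4}$, and so $W(R)\ge\theta^{1/2}$.

Let $A^+$ consist of the $\lceil\eta|A|\rceil$ rows of $A$ with the largest sections in $T$, and let $A^-=A\setminus A^+$. Define $B^+$ and $B^-$ similarly. The four rectangles $R_i=A^\pm\times B^\pm$ are large. Put $\pi_i=\mu(R_i)/\mu(R)$.

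By maximality, $W(R_i)\le\pi_i^{1-\kappa}W(R)$. Since $|A|,|B|\ge\theta^{1/4}2^N$, rounding is negligible, and (2) gives $\sum_i\pi_i^{1-\kappa}\le1+3\kappa H$. The four values $W(R_i)$ add up to $W(R)$. Hence

$$W(R_i)\ge(\pi_i^{1-\kappa}-3\kappa H)\,W(R). \tag{13}$$

By (2) and (13), $W(A^+,B^+)\ge\eta^2W(R)/2>\theta$. So $A^+\times B^+$ is not contained in $T$. As $T$ is a staircase, it follows that $R'=A^-\times B^-$ is disjoint from $T$. We have $\mu(R')\ge\mu(R)/2$, and (13) gives

$$\Phi(R')\ge(1-6\kappa H)\Phi(R)\ge e^{-7\kappa H}\Phi(R).$$

This proves (i).

Suppose that the union contains a rectangle $R$ with $W(R)>\varepsilon$. Then $R$ is large by Lemma 6(c), and $\Phi(R)>\varepsilon$. Apply (i) to the staircases one after another. This is allowed, because $\Phi$ never falls below

$$\varepsilon e^{-21\kappa HCN}\ge\theta^{\kappa/16}\theta^{\kappa/32}\ge2\theta^{\kappa/8}.$$

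We end with a nonempty subrectangle of $R$ that is disjoint from the union, a contradiction. □

**Theorem 10.** *For every $C\ge1$ there are constants $K$ and $c>0$ such that the following holds for all sufficiently large even $n$. There is a system of at most $Kn$ inequalities of the form (3) in $n$ binary variables, each involving between $2$ and $K$ variables, that has no 0/1 solution and for which every branch-and-cut proof with $Cn$-local cuts has size at least $2^{cn}$. In particular, this bound holds for proofs that use arbitrary corner cuts.*

*Proof.* Take the system given by Lemma 2. We first show that every derivation of $X\times Y$ has length $\ell\ge\varepsilon^{-1/60}/4$.

We go through the derivation while maintaining sets $X'\subseteq X$ and $Y'\subseteq Y$, initially $X$ and $Y$. The invariant is that every initial set, and every staircase treated so far, has a thin intersection with $X'\times Y'$. It holds at the start by Lemma 6, and it is preserved when $X'$ and $Y'$ shrink.

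Let $T$ be the next staircase. By Lemma 9, $T\cap(X'\times Y')$ has weight at most $\varepsilon$. By Lemma 8, it becomes thin after we remove a set of measure at most $\varepsilon^{1/60}$ from each of $X'$ and $Y'$.

The last staircase is $X\times Y$, so at the end $W(X',Y')\le\theta$. On the other hand, Lemma 6(c) gives

$$W(X',Y')=1-W(X\setminus X',Y)-W(X',Y\setminus Y')\ge1-2(\ell\varepsilon^{1/60})^{3/4}-2\theta^5.$$

Hence $\ell\varepsilon^{1/60}\ge\frac14$, as claimed.

Thus $\ell\ge e^{2\lambda N}$ for some $\lambda\in(0,1]$ that depends only on $C$. If there is a branch-and-cut proof of size $S$, Lemma 3 yields

$$2(m'+S+1)\,S^{4/\lambda}\ge e^{\lambda N}.$$

Since $m'=O(N)$, we conclude that $S\ge2^{cn}$ for some $c>0$ that depends only on $C$. □

The theorem takes the following form for optimization.

**Corollary 11.** *There are constants $K$ and $c>0$ such that, for all sufficiently large even $n$, some unit-cost set covering problem has the following properties. It has $2n$ variables and at most $Kn$ constraints, each involving at most $K$ variables. Its linear relaxation has value $n$, and its integer optimum is larger. Every branch-and-cut tree with corner cuts and split disjunctions that proves a lower bound greater than $n$ has at least $2^{cn}$ nodes. In particular, no sequence of fewer than $2^{cn}-1$ intersection cuts changes the value of the linear relaxation.*

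*Proof.* Take the system of Theorem 10 for $C=2$. Replace each term $1-w_j$ by a new binary variable $w_j'$, add the constraints $w_j+w_j'\ge1$, and minimize the sum of all variables. The added constraints force the value to be at least $n$, and setting all variables to $\frac12$ attains it. A cover of size $n$ would be a 0/1 solution of (3), so the integer optimum exceeds $n$.

Consider a tree in which the linear relaxation at every leaf is infeasible or has value greater than $n$. Substitute $w_j'=1-w_j$ throughout. Split disjunctions remain split disjunctions, and corner cuts become $2n$-local cuts. The objective becomes the constant $n$, so every leaf becomes infeasible. The result is a branch-and-cut proof for (3), and Theorem 10 applies. □
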